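# Representation Invariance and Sure Loss in Learning about a Categorical Latent Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piatti, Zaffalon, Trojani and Hutter showed that a near-ignorance set of priors, updated by Bayes' rule, learns nothing about the next outcome of a categorical latent variable when the likelihood is strictly positive. This leaves open whether another method of inference could keep the invariance that motivates near-ignorance and still learn. We prove that every such method incurs sure loss. We then characterize all representation-invariant inference rules that avoid loss, assuming no prior and no updating formula. They are exactly the rules that are at least as imprecise as a limit of near-ignorance models built from Kingman's paintboxes. The characterization determines the best long-run accuracy available with any observational process with finitely many outcomes. In particular, consistent learning is possible if and only if every category has an outcome that no other category can produce. When refinements are limited to $K$ categories, the sample size needed to leave vacuity is proportional to $\log K$, and we find the sharp constant.

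## 1 Introduction

A subject who knows nothing about a categorical variable has no reason to prefer one list of categories to another. Her conclusions should therefore survive when categories are renamed or subdivided. This is Walley's *representation invariance principle*, the posterior form of the symmetry and embedding principles. It is a main argument for his *imprecise Dirichlet model* (IDM), and for *near-ignorance* sets of priors more generally [21].

Piatti, Zaffalon, Trojani and Hutter [15, 16] found that this approach breaks down when the variable is *latent*. If the likelihood is continuous and strictly positive, then predictions that are vacuous before sampling are still vacuous afterwards. An arbitrarily small probability of misclassification has this effect.

Their theorem concerns sets of priors updated by Bayes' rule, and its proof relies on the almost degenerate members of the set. One may therefore suspect that the fault lies with this formalism. The subject could discard priors that fit the data badly, or use belief functions, or work with the likelihood alone. The authors of [16] raise the more radical possibility that the invariance principles themselves have to go. Deciding between these diagnoses requires a theorem about all methods of inference.

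This paper provides one. An inference rule, for us, is any assignment of betting prices to datasets (Sections 2 and 3). We ask that it be representation invariant, and that it never accept a combination of bets that loses on average whatever the chances are.

In Section 4 we show that these two requirements force vacuous predictions after every dataset with a strictly positive likelihood. Our main theorem then describes all the rules that meet them: each is at least as imprecise as a limit of near-ignorance sets of priors, of an explicit form, updated by Bayes' rule. Thus leaving the framework of [15] gains no precision, for any dataset. We use this description to find exactly how much can be learned when the likelihood has zeros. We also compute the cost of invariance when only boundedly many categories are contemplated. All proofs are in the appendices.

## 2 Latent Variables and Their Explanations

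Let $\mathcal X$ be a set of $k$ categories. Let $\Theta=\Theta(\mathcal X)$ be the simplex of chances on $\mathcal X$, with relative interior $\Theta^\circ$ and vertices $e^x$. For $F\subseteq\mathcal X$, put $\theta(F)=\sum_{x\in F}\theta_x$ and $\Theta_F=\{\theta:\theta(F)=1\}$.

The latent variables $X_1,X_2,\dots$ are independent with common chances $\theta$. An *instrument* is a known transition matrix $W(\sigma\mid x)$ from $\mathcal X$ to a finite set of outcomes. Applying an instrument $W_i$ to $X_i$, independently for each $i$, produces the manifest variable $S_i$.

A *dataset* $d$ records the instruments $W_1,\dots,W_N$ and their outcomes $s_1,\dots,s_N$, where $N\ge1$. We put $w_i(x)=W_i(s_i\mid x)$ and assume that no $w_i$ is identically zero. The likelihood is

$$L_d(\theta)=\prod_{i=1}^N\sum_{x\in\mathcal X}w_i(x)\theta_x .$$

It is at most one, and it is positive on $\Theta^\circ$. An instrument with a single outcome represents the absence of data.

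We say that $F\subseteq\mathcal X$ *explains* $d$ if for every $i$ there is $x\in F$ with $w_i(x)>0$. A *smallest explanation* is one of minimum cardinality. We call $d$ *positive* if all the $w_i(x)$ are positive. Equivalently, $L_d>0$ on all of $\Theta$, which is the condition of [15].

**Example 1.** A diagnostic test errs with probability $0.05$ on both ill and healthy patients. If $\theta$ is the chance of illness, one positive result has likelihood $0.05+0.9\theta$. Every dataset from this test is positive, so each category alone explains it. With an error-free test, the only smallest explanation is the set of categories that were observed. ◇

## 3 Invariant Inference Rules

An *inference rule* assigns a real number $\underline E(f\mid d)\ge\min f$ to every finite $\mathcal X$, every dataset $d$ on $\mathcal X$ and every continuous $f:\Theta\to\mathbb R$. Having seen $d$, the subject buys $f$ at any price below this number. Bets on finitely many future outcomes correspond to polynomials $f$. In particular, the lower and upper probabilities of $X_{N+1}\in A$ are

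$$\underline P(A\mid d)=\underline E(\theta(A)\mid d),\qquad \overline P(A\mid d)=1-\underline P(A^c\mid d).$$

A method that prices only these events is included by giving every other $f$ the value $\min f$. We assume no additivity property and no formula that links different datasets.

A *refinement* of $\mathcal X$ is a surjection $\rho:\mathcal Y\to\mathcal X$ from a finite set. Chances $p$ on $\mathcal Y$ induce chances $(\rho p)_x=p(\rho^{-1}x)$ on $\mathcal X$. A dataset $d$ on $\mathcal X$ becomes a dataset $d^\rho$ on $\mathcal Y$, with the same outcomes and with instruments $W_i(\sigma\mid\rho(y))$. Its likelihood is $L_d(\rho p)$. The rule is *invariant* if always

$$\underline E(f\circ\rho\mid d^\rho)=\underline E(f\mid d).\tag{1}$$

The two sides describe the same bet and the same evidence. They differ only in names, and in distinctions that affect neither the instruments nor the payoff.

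Consider buying $f$ at price $c$, the purchase being called off unless the instruments of $d$ give the outcomes of $d$. The expected gain is $L_d(\theta)(f(\theta)-c)$. A *book* is a nonempty finite combination of accepted bets on one category set:

$$G(\theta)=\sum_j\lambda_jL_{d_j}(\theta)\bigl(f_j(\theta)-c_j\bigr),\qquad \lambda_j>0,\quad c_j<\underline E(f_j\mid d_j).\tag{2}$$

The rule *avoids sure loss* if no book is negative throughout $\Theta$. It *avoids loss* if no book is negative throughout $\Theta^\circ$. The second requirement also excludes books that break even only when some category has chance zero. These are versions of Walley's avoiding sure and partial loss [20], and a sure loss is a strong inconsistency in the sense of Stone [19]. Bayesian updating of any nonempty set of prior densities avoids loss, because $G$ has positive expectation under each prior in the set.

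A book may involve several instruments. This expresses the fact that the subject's assessments all concern the same $\theta$, as does the use of one set of priors for every observational process in [15]. To realize such a book, choose the instruments by a lottery and apply the rule to the instruments actually used, as in Cox's conditionality argument [4]. We do not study the weaker requirement that loss be avoided for each instrument separately.

Earlier work on learning from imperfect observations under near-ignorance concerns sets of priors. The IDM is treated in [14, 16], general sets in [15, 16], and conjugate exponential families in [1]. Moral [13] and Masegosa and Moral [12] discuss the conflict between invariance and learning in that framework, and propose nonvacuous priors. For perfect observations, de Cooman, Miranda and Quaeghebeur [6] and de Cooman, De Bock and Diniz [5] study invariant predictive systems, assuming full coherence.

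Methods outside that framework include likelihood-based upper probabilities [22], Cattaneo's rule of discarding priors with low likelihood [3], and an invariant Dempster–Shafer model for multinomial data [11]. Particular non-Bayesian rules are known to incur sure loss; see Gong and Meng [8]. We know of no earlier result on latent variables that covers all invariant rules.

## 4 Limits of Learning under Representation Invariance

### 4.1 Positive likelihoods

**Theorem 1.** *Let an invariant rule avoid sure loss. For every positive dataset $d$ and every continuous $f$,*

$$\underline E(f\mid d)\le\min_{x\in\mathcal X}f(e^x).$$

*In particular, $\underline P(A\mid d)=0$ and $\overline P(A\mid d)=1$ for every nonempty proper subset $A$ of $\mathcal X$. If (1) is only required to hold within an error $\varepsilon$, the displayed bound holds with $\varepsilon$ added to its right side.*

So approximate invariance does not help either: the lower probabilities stay at most $\varepsilon$, however large the sample. The hypotheses differ from those of [15]. That paper assumes prior vacuity and Bayes' rule, whereas we assume invariance of the conclusions and allow any way of reaching them.

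**Example 2.** Let $\underline E(f\mid d)$ be the minimum of $f$ over the set $\{L_d\ge0.1\max L_d\}$. This is the rule of [3] applied to point-mass priors. It is invariant, and it learns the chance of illness in Example 1 consistently. After one positive result, it gives lower probability $0.05$ to the next patient being ill.

Now consider 500 mutually exclusive diseases with chances $p_j$, each with its own test of this quality. Draw one test at random and apply it to a patient. If the result is positive, the subject pays $0.04$ for a unit bet that the next patient has the corresponding disease. Her expected gain is

$$\frac1{500}\sum_{j=1}^{500}(0.05+0.9p_j)(p_j-0.04)\le-\frac{0.086}{500}$$

for all chances $p$. Theorem 1 says that no other cutoff, and no other method, can repair this while remaining invariant and informative. ◇

Neither hypothesis can be dropped. Example 2 learns and is invariant, while Bayesian inference with a uniform prior learns and avoids loss.

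### 4.2 The invariant rules that avoid loss

A *paintbox* $\nu$ is the law of a random sequence $p=(p_1,p_2,\dots)$ of nonnegative numbers with sum one. Given $t\in\Theta^\circ(\mathcal X)$, draw labels $Z_1,Z_2,\dots$ from $t$, independently of each other and of $p$, and put

$$\theta=\sum_jp_j\,e^{Z_j}.$$

Write $E_{\nu,t}$ for expectation under this prior. The construction is that of Kingman [10] and of Pitman's species sampling models [17]. Since $E_{\nu,t}(\theta_x)=t_x$, letting $t$ vary gives a near-ignorance set of priors.

Call a net $(\nu_\alpha)$ of paintboxes *convergent* if, for all $\mathcal X,t,d,f$, the denominator below is eventually positive and the limit

$$Q_t(f\mid d)=\lim_\alpha\frac{E_{\nu_\alpha,t}(L_df)}{E_{\nu_\alpha,t}(L_d)}$$

exists. The associated *paintbox rule* is

$$\underline Q(f\mid d)=\inf_{t\in\Theta^\circ}Q_t(f\mid d).$$

For instance, stick-breaking with independent $\mathrm{Beta}(1,a)$ fractions gives a paintbox under which $\theta$ is Dirichlet with parameters $at$ [18]. The corresponding constant net yields the IDM of strength $a$.

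**Theorem 2.** *Every paintbox rule is invariant and avoids loss. An invariant rule $\underline E$ avoids loss if and only if there is a paintbox rule $\underline Q$ such that*

$$\underline E(f\mid d)\le\underline Q(f\mid d)\qquad\text{for all }\mathcal X,\ d,\ f.$$

A single net serves all category sets, instruments and sample sizes. Whatever inferences an invariant rule makes without loss, a limit of near-ignorance models makes them too.

### 4.3 General likelihoods

The first consequence of Theorem 2 is that an economical explanation of the data can never be dismissed, however badly it fits their frequencies. Put

$$\mathcal Z_F=\Theta_F\cup\{\theta:|\operatorname{supp}\theta|<|F|\}.$$

**Theorem 3.** *Let an invariant rule avoid loss. If $F$ explains $d$, then $\underline E(f\mid d)\le\max_{\mathcal Z_F}f$ for every continuous $f$. In particular, for every $N'$, the event that the next $N'$ outcomes include more than $|F|$ distinct categories has lower probability zero.*

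We next describe a rule that shows how far one can go. For a smallest explanation $F$ of $d$, let

$$I_F(g)=\int_{\Theta_F}g(\theta)\prod_{x\in F}\theta_x^{-1}\,d\theta,\qquad H_F(f\mid d)=\frac{I_F(L_df)}{I_F(L_d)}.$$

Here $d\theta$ is Lebesgue measure in $|F|-1$ of the coordinates, or a unit mass if $|F|=1$. The integrals in the ratio converge, because each monomial of $L_d$ that is not identically zero on $\Theta_F$ has support exactly $F$. Define the *Haldane rule* by

$$\underline H(f\mid d)=\min\{H_F(f\mid d):F\text{ is a smallest explanation of }d\}.$$

It is the limit of the IDM as the strength tends to zero, the limit being taken before the infimum over $t$. For perfect observations this is the Haldane system of [5], which predicts the observed relative frequencies. On positive datasets it attains the bound of Theorem 1.

To measure long-run accuracy, let one instrument $W$ be used repeatedly, and write $W\theta(\sigma)=\sum_xW(\sigma\mid x)\theta_x$. Let $\theta^*$ be the true chances, let $P^*=W\theta^*$, and let $d_n$ consist of the first $n$ observations. The predictions that a rule leaves open form the set

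$$C_n=\{u\in\Theta:f(u)\ge\underline E(f\mid d_n)\text{ for all linear }f\}.$$

Their largest Kullback–Leibler error is $r_n=\sup_{u\in C_n}\mathrm{KL}(P^*\|Wu)$.

Call $F$ a *cover* if every outcome in the support of $P^*$ can be produced by some category in $F$. Let $\mathcal F$ be the family of covers of minimum cardinality, and put

$$D(W,\theta^*)=\max_{F\in\mathcal F}\ \min_{\theta\in\Theta_F}\mathrm{KL}(P^*\|W\theta).$$

**Theorem 4.** *The Haldane rule is a paintbox rule. It is optimal among invariant rules that avoid loss in the following two senses.*

*(a) If such a rule gives each category its observed relative frequency as lower probability after perfect observations, then $\underline E(f\mid d)\le\underline H(f\mid d)$ for all $f$ and all datasets.*

*(b) For every such rule, every $W$ and every $\theta^*$, the sets $C_n$ are nonempty and*

$$\limsup_{n\to\infty}r_n\ge D(W,\theta^*)\quad\text{almost surely}.$$

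*For the Haldane rule, $r_n\to D(W,\theta^*)$ almost surely.*

Part (b) does not use the extra hypothesis of (a). It applies even to a rule designed with a particular $W$ and $\theta^*$ in mind.

**Corollary 1.** *For an instrument $W$, the following are equivalent.*

1. *Some invariant rule avoids loss and satisfies $\sup_{u\in C_n}\|u-\theta^*\|\to0$ almost surely, for every $\theta^*$.*
2. *For every category $x$ there is an outcome $\sigma$ with $W(\sigma\mid x)>0$ and $W(\sigma\mid y)=0$ for all $y\ne x$.*

Thus every category must sometimes be observed without any possibility of error. Identifiability, which suffices for ordinary Bayesian learning, is not enough.

**Example 3.** Let $x_1,x_2,x_3$ produce outcomes uniformly on $\{1,2,3\}$, $\{1,2\}$ and $\{2,3\}$ respectively. The chances are identifiable. If $\theta^*$ is interior, the only minimum cover is $\{x_1\}$. Every invariant rule that avoids loss then has $\limsup r_n\ge\mathrm{KL}(P^*\|We^{x_1})>0$.

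If instead $\theta^*=e^{x_1}$, the Haldane rule eventually predicts correctly. The IDM gives $x_1$ lower probability zero forever, as one sees by letting $t\to(0,\frac12,\frac12)$. Hence the IDM does not attain the optimum in Theorem 4. This is not a practical recommendation of the Haldane rule, which eventually predicts $x_1$ with certainty for interior $\theta^*$ as well. ◇

### 4.4 Bounded refinements

A subject may be willing to contemplate only $K$ categories. We now determine how long it takes before she can learn under every such description.

Let $k\ge2$, let all entries of $W$ be positive, and fix $x\in\mathcal X$. For a rule that need not be invariant, put

$$\ell_K(d)=\min_\rho\ \underline P\bigl(\rho^{-1}(\mathcal X\setminus\{x\})\mid d^\rho\bigr),$$

where $\rho$ ranges over the surjections $\{1,\dots,K\}\to\mathcal X$. This is the lower probability of "not $x$" that survives all these descriptions. Define

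$$\gamma_x=\max_{F\ni x,\ |F|\ge2}\frac{\mathrm{KL}(P^*\|We^x)-\min_{\theta\in\Theta_F}\mathrm{KL}(P^*\|W\theta)}{|F|-1}.$$

**Theorem 5.** *Let $K\to\infty$, and let $N=N(K)$ satisfy $N/\log K\to\tau\in(0,\infty)$.*

*(a) If $\tau\gamma_x<1$, then $\ell_K(d_N)\to0$ almost surely for every rule that avoids sure loss.*

*(b) If $\tau\gamma_x>1$, then $\liminf\ell_K(d_N)>0$ almost surely for Bayesian inference with the prior $\mathrm{Dirichlet}(1/K,\dots,1/K)$.*

In Example 1, take a true prevalence of $0.1$ and let $x$ be "healthy". Then $\gamma_x\approx0.0585$. To leading order, each tenfold increase of $K$ costs 39 further patients.

## 5 Conclusions

The failure of learning found in [15] cannot be cured by changing the method of inference, as long as one keeps representation invariance and avoids sure loss. Among invariant rules that avoid loss, limits of near-ignorance models are already as precise as possible. Consistent learning is available only with instruments that sometimes reveal each category with certainty.

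A subject who uses other instruments, and wishes to learn without loss, must therefore let her conclusions depend on how finely the categories are described. For strictly positive instruments, Theorem 5 shows that the delay in leaving vacuity need only be logarithmic in the number of categories, and that no rule does better.

## A Technical preliminaries

We write $t^B=\prod_{x\in B}t_x$ for a set $B$, and $\theta^n=\prod_x\theta_x^{n_x}$ for a count vector $n$ with total $|n|$. Let $\Delta_j(\nu)$ be the probability that $j$ conditionally independent draws from $p\sim\nu$ are distinct. Each index carries only one label, so expanding the product gives

$$E_{\nu,t}\Bigl(\prod_{x\in B}\theta_x\Bigr)=\Delta_{|B|}(\nu)\,t^B.\tag{3}$$

The first lemma is the main step towards Theorem 2. Obtaining a prior from the absence of losing bets by separation is classical [7, 9]. Here we apply separation to random refinements. The error must be controlled relative to the probability of the data, since that probability can be arbitrarily small.

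**Lemma 1.** *Let an invariant rule avoid loss. For $j=1,\dots,J$, let $d_j$ be a dataset on $\mathcal X_j$, let $t_j\in\Theta^\circ(\mathcal X_j)$, and let $c_j<\underline E(f_j\mid d_j)$. There is a paintbox $\nu$ such that*

$$E_{\nu,t_j}\bigl(L_{d_j}(f_j-c_j)\bigr)>0\qquad\text{for all }j.$$

*Proof.* Write $L_j=L_{d_j}$, let $N_j$ be the length of $d_j$, and choose $c_j<c_j'<\underline E(f_j\mid d_j)$. Take $\mathcal Y=\{1,\dots,K\}$, with $K$ larger than every $N_j$ and every $|\mathcal X_j|$. Let $\rho_j:\mathcal Y\to\mathcal X_j$ be a random map whose values are independent with law $t_j$. Let $O_j$ be the event that it is onto.

For $p\in\Theta^\circ(\mathcal Y)$, and with $w_i$ the factors of $d_j$,

$$L_j(\rho_jp)=\sum_{y\in\mathcal Y^{N_j}}\prod_ip_{y_i}\,w_i(\rho_j(y_i)).$$

Each term is nonnegative and depends on at most $N_j$ values of $\rho_j$. On $O_j^c$, the remaining values must miss some category. That event is independent of the term and has probability at most

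$$\varepsilon_j=\sum_x(1-t_{j,x})^{K-N_j}.$$

Hence, for every such $p$,

$$\mathbb E\bigl[L_j(\rho_jp)1_{O_j^c}\bigr]\le\varepsilon_j\,\mathbb E L_j(\rho_jp).\tag{4}$$

Fix $K$ so large that $\varepsilon_j\|f_j-c_j'\|_\infty<c_j'-c_j$ for all $j$. Define

$$g_j(p)=\mathbb E\bigl[L_j(\rho_jp)(f_j(\rho_jp)-c_j)\bigr],$$

$$\tilde g_j(p)=\mathbb E\bigl[L_j(\rho_jp)(f_j(\rho_jp)-c_j')1_{O_j}\bigr].$$

On $O_j$ the point $\rho_jp$ is interior, so $\mathbb EL_j(\rho_jp)>0$. By (4),

$$g_j(p)-\tilde g_j(p)\ge\bigl(c_j'-c_j-\varepsilon_j\|f_j-c_j'\|_\infty\bigr)\,\mathbb EL_j(\rho_jp)>0.$$

For every nonzero $\lambda\ge0$, invariance shows that $\sum_j\lambda_j\tilde g_j$ is a book on $\mathcal Y$. It is therefore nonnegative at some interior $p$. At this point $\sum_j\lambda_jg_j(p)>0$.

It follows that the convex hull of $\{(g_1(p),\dots,g_J(p)):p\in\Theta^\circ(\mathcal Y)\}$ meets the open positive orthant. Otherwise a separating hyperplane would give a nonzero $\lambda\ge0$ with $\sum_j\lambda_jg_j(p)\le0$ for all interior $p$.

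So some finitely supported law $\nu$ of $p$ satisfies $\int g_j\,d\nu>0$ for all $j$. Extend $p$ by zeros. Then $\nu$ is a paintbox and $\int g_j\,d\nu=E_{\nu,t_j}(L_j(f_j-c_j))$. ∎

For a nonempty $F\subseteq\mathcal X$ with $m$ elements, let $u_F$ be the uniform distribution on $F$. For $0<\eta\le\frac12$, put

$$t(\eta)=(1-\eta)u_F+\eta u_{\mathcal X},\qquad g_F(\theta)=\theta(F^c)\,\theta_{(m)},$$

where $\theta_{(m)}$ is the $m$-th largest coordinate. The function $g_F$ is continuous and nonnegative, and its zero set is $\mathcal Z_F$.

**Lemma 2.** *Let $F$ explain a dataset $d$ of length $N$, and let $r=(m-1)N$. There is a constant $C$, depending only on $d$ and $F$, such that for every paintbox $\nu$ and every $\eta$,*

$$E_{\nu,t(\eta)}(L_dg_F)\le(C\eta)^{1/(r+1)}E_{\nu,t(\eta)}(L_d).$$

*Proof.* It suffices to treat a deterministic $p$ and then integrate. Write $E$ for the expectation over the labels. Let $q$ be one minus the sum of the $m-1$ largest entries of $p$.

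These entries carry at most $m-1$ labels, so one of the $m$ largest coordinates of $\theta$ receives none of them. Hence $\theta_{(m)}\le q$. We obtain two bounds:

$$E(L_dg_F)\le q\,E(L_d),\qquad E(L_dg_F)\le E\,\theta(F^c)\le\eta.\tag{5}$$

If $q=0$ we are done, so assume $q>0$.

Choose $x_i\in F$ with $w_i(x_i)>0$, and put $b=\prod_iw_i(x_i)$. Then $L_d(\theta)\ge b\bigl(\prod_{x\in F}\theta_x\bigr)^N$. In $m$ draws from $p$, each draw after the first is new with conditional probability at least $q$, so $\Delta_m\ge q^{m-1}$. Also $t(\eta)_x\ge1/(2m)$ for $x\in F$. By (3) and Jensen's inequality,

$$E(L_d)\ge q^r/C,\qquad C=(2m)^{mN}/b.$$

Together with (5), this gives

$$\frac{E(L_dg_F)}{E(L_d)}\le\min\{q,\ C\eta q^{-r}\}\le(C\eta)^{1/(r+1)}.\qquad∎$$

**Lemma 3.** *Let $(\nu_\alpha)$ be a net of paintboxes, and write $M_\alpha(n)=E_{\nu_\alpha,t}(\theta^n)$. Suppose that, for all $\mathcal X$, $t$, $x$ and $n\ne0$, the number $M_\alpha(n)$ is eventually positive and*

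$$M_\alpha(n+e^x)/M_\alpha(n)\to n_x/|n|.\tag{6}$$

*Then the net is convergent and its paintbox rule is $\underline H$.*

*Proof.* Apply (6) to the indicator vector of a set $B$ and a category outside $B$. By (3), $\Delta_{j+1}(\nu_\alpha)/\Delta_j(\nu_\alpha)\to0$ for every $j\ge1$.

Let $n$ have support $B$, with $|B|=j$. Starting from the indicator vector of $B$ and applying (6) repeatedly gives

$$\frac{M_\alpha(n)}{\Delta_j(\nu_\alpha)}\to(j-1)!\,t^B\,\frac{\prod_{x\in B}(n_x-1)!}{(|n|-1)!}=(j-1)!\,t^BI_B(\theta^n).$$

Let $m$ be the size of the smallest explanations of $d$, and let $f$ be a monomial. The support of every monomial of $L_df$ explains $d$, so it has at least $m$ elements. Monomials with larger support contribute $o(\Delta_m(\nu_\alpha))$. Moreover, a monomial vanishes on $\Theta_F$ unless its support is contained in $F$. Therefore

$$\frac{E_{\nu_\alpha,t}(L_df)}{\Delta_m(\nu_\alpha)}\to(m-1)!\sum_Ft^FI_F(L_df),$$

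where the sum is over the smallest explanations. Dividing by the case $f=1$ gives

$$Q_t(f\mid d)=\frac{\sum_Ft^FI_F(L_d)\,H_F(f\mid d)}{\sum_Ft^FI_F(L_d)}.$$

By linearity and uniform approximation, the limit exists and has this form for every continuous $f$.

It is a weighted average of the $H_F(f\mid d)$. As $t\to u_F$, the weight of $F$ tends to one, because every other smallest explanation contains a category outside $F$. So the infimum over $t$ is $\underline H(f\mid d)$. ∎

## B Proofs of the main results

### Proof of Theorem 1

The argument is a posterior counterpart of Walley's proof that symmetry and embedding force prior vacuity [20, Section 5.5]. We treat all $\varepsilon\ge0$ together.

Suppose that $f(e^x)<c<\underline E(f\mid d)-\varepsilon$ for some $x$ and $c$. The continuous function $g=L_d(f-c)$ is negative at $e^x$. Hence there are $\delta,B>0$ such that

$$g(\theta)\le-\delta+B(1-\theta_x)\qquad\text{on }\Theta.$$

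Let $\mathcal Y=\{*\}\cup\bigl(\{1,\dots,K\}\times(\mathcal X\setminus\{x\})\bigr)$. Let $\rho_j$ send $(j,y)$ to $y$, for every $y\ne x$, and send all other points to $x$. Each $\rho_j$ is a refinement, so the rule buys $f\circ\rho_j$ at price $c$ after $d^{\rho_j}$.

The sets $\rho_j^{-1}(\mathcal X\setminus\{x\})$ are disjoint. Thus, for every $p\in\Theta(\mathcal Y)$,

$$\sum_{j=1}^Kg(\rho_jp)\le-K\delta+B.$$

For $K>B/\delta$ this is a sure loss, a contradiction. The statement about events follows by taking $f=\theta(A)$ and $f=\theta(A^c)$. ∎

### Proof of Theorem 2

Let $\rho:\mathcal Y\to\mathcal X$ be a refinement. Applying $\rho$ to labels with law $t$ gives labels with law $\rho t$. Hence $Q_t(f\circ\rho\mid d^\rho)=Q_{\rho t}(f\mid d)$. Since $\rho$ maps $\Theta^\circ(\mathcal Y)$ onto $\Theta^\circ(\mathcal X)$, paintbox rules are invariant.

Suppose that $\underline E\le\underline Q$, which includes the case $\underline E=\underline Q$. Take a book (2) and any $t\in\Theta^\circ$. Then $c_j<Q_t(f_j\mid d_j)$ for all $j$, so eventually $E_{\nu_\alpha,t}(G)>0$. Thus $G$ is positive somewhere on $\Theta$, and by continuity somewhere on $\Theta^\circ$. The rule avoids loss.

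Conversely, let an invariant rule avoid loss. Call $(\mathcal X,d,f,c,t)$ a *constraint* if $c<\underline E(f\mid d)$ and $t\in\Theta^\circ(\mathcal X)$. Direct the nonempty finite sets $\alpha$ of constraints by inclusion, and let $\nu_\alpha$ be given by Lemma 1.

The constraint with $f=0$ and $c=-1$ shows that $E_{\nu_\alpha,t}(L_d)$ is eventually positive. Each ratio $E_{\nu_\alpha,t}(L_df)/E_{\nu_\alpha,t}(L_d)$ lies in $[\min f,\max f]$, if we give it the value $\min f$ where it is undefined. By Tychonoff's theorem, all the ratios converge along one subnet.

For each $c<\underline E(f\mid d)$, the ratio is eventually greater than $c$. So $Q_t(f\mid d)\ge\underline E(f\mid d)$ for every $t$. ∎

### Proof of Theorem 3

Fix $\mathcal X$ and $F$, and take $Q_t$ from Theorem 2. Each $Q_t(\cdot\mid d)$ is a positive normalized linear functional on the continuous functions, hence a probability measure on $\Theta$. By compactness, along a subnet of $\eta\to0$ the measures $Q_{t(\eta)}(\cdot\mid d)$ converge weakly for all $d$ at once. Their limits $\mu_d$ have the following properties.

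(i) $\mu_d(f)\ge\underline E(f\mid d)$ for every continuous $f$.

(ii) If $d'$ extends $d$ by one observation with likelihood $l$, then $\mu_d(lf)=\mu_d(l)\,\mu_{d'}(f)$.

(iii) If $F$ explains $d$, then $\mu_d(\mathcal Z_F)=1$.

Property (i) comes from Theorem 2. Property (ii) holds for each prior that gives $d'$ positive probability, and it passes to both limits. For (iii), Lemma 2 gives $Q_{t(\eta)}(g_F\mid d)\le(C\eta)^{1/(r+1)}$, so $\mu_d(g_F)=0$.

The bound in the theorem follows from (i) and (iii). Finally, the chance of seeing more than $|F|$ categories in $N'$ draws is a nonnegative polynomial that vanishes on $\mathcal Z_F$. ∎

### Proof of Theorem 4

For the Dirichlet paintbox of strength $a$, the ratio in (6) equals $(n_x+at_x)/(|n|+a)$. Letting $a\to0$ and applying Lemma 3 shows that $\underline H$ is a paintbox rule.

*Part (a).* Take the net from Theorem 2. After perfect observations with counts $n$, we have $Q_t(\theta_x\mid d)\ge n_x/|n|$ for every $x$. Both sides sum to one, so equality holds. This is (6), and Lemma 3 gives $\underline Q=\underline H$.

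*Part (b), lower bound.* Let $\Sigma$ be the support of $P^*$, and put

$$h(\theta)=-\sum_{\sigma\in\Sigma}P^*(\sigma)\log W\theta(\sigma),\qquad h_F=\min_{\Theta_F}h.$$

The function $h:\Theta\to[0,\infty]$ is convex and continuous. It differs from $\mathrm{KL}(P^*\|W\theta)$ by a constant.

Fix $F\in\mathcal F$. A support with fewer than $|F|$ elements is not a cover, and $h=\infty$ at points with such a support. Hence $h\ge h_F$ on $\mathcal Z_F$.

Take the measures $\mu_d$ constructed above for this $F$, and let $u_n$ be the mean of $\mu_{d_n}$. By (i), $u_n\in C_n$. It suffices to show that $\limsup h(u_n)\ge h_F$ almost surely.

Fix a rational $b$ with $0\le b<h_F$. If $h(u_n)\le b$, define

$$\xi_n=-\log Wu_n(S_{n+1})-h(u_n),$$

and otherwise put $\xi_n=0$. These are martingale differences. They are uniformly bounded, because $h(u)\le b$ implies $0\le-\log Wu(\sigma)\le b/P^*(\sigma)$ on $\Sigma$. Thus, almost surely, their averages tend to zero. Also, almost surely, all outcomes lie in $\Sigma$ and their frequencies tend to $P^*$.

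On such a sample path, suppose that $h(u_n)\le b$ for all $n\ge n_0$. Then

$$\prod_{n=n_0}^{N-1}Wu_n(S_{n+1})\ge e^{-Nb-o(N)}.$$

By repeated use of (ii), the left side equals

$$\int\prod_{n=n_0}^{N-1}W\theta(S_{n+1})\ \mu_{d_{n_0}}(d\theta).$$

Fix $\varepsilon\in(0,1)$. For large $N$, each $\sigma\in\Sigma$ occurs at least $(1-\varepsilon)NP^*(\sigma)$ times in this product. The integrand is therefore at most $e^{-(1-\varepsilon)Nh(\theta)}$. Since $F$ explains $d_{n_0}$, property (iii) bounds the integral by $e^{-(1-\varepsilon)Nh_F}$.

So $b\ge(1-\varepsilon)h_F$ for every $\varepsilon$, a contradiction. Taking all rational $b<h_F$ and all $F\in\mathcal F$ proves the lower bound.

*Part (b), attainment.* Almost surely all of $\Sigma$ has appeared by some time $n_1$. From then on, the smallest explanations are exactly the members of $\mathcal F$. For the Haldane rule, $C_n$ is then the convex hull of the means $u_n^F$ of the measures $H_F(\cdot\mid d_n)$. By convexity of $h$, it suffices to prove $h(u_n^F)\to h_F$. We use the standard argument for a misspecified posterior [2].

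The probability measure $\pi=H_F(\cdot\mid d_{n_1})$ has full support in $\Theta_F$. The measure $H_F(\cdot\mid d_{n_1+N})$ is its Bayesian update. For fixed $\varepsilon\in(0,1)$ and large $N$, the likelihood of the $N$ new observations lies between $e^{-(1+\varepsilon)Nh}$ and $e^{-(1-\varepsilon)Nh}$. For $\delta>0$, the posterior mass of $\{h>h_F+2\delta\}$ is thus at most

$$\frac{\exp\{-(1-\varepsilon)N(h_F+2\delta)+(1+\varepsilon)N(h_F+\delta)\}}{\pi(h<h_F+\delta)}.$$

This tends to zero if $\varepsilon$ is small enough. The set $\{\theta\in\Theta_F:h(\theta)\le h_F+2\delta\}$ is closed and convex, so it contains every limit point of $u_n^F$. Letting $\delta\to0$ and using continuity of $h$ completes the proof. ∎

### Proof of Corollary 1

Assume condition 2. Then $\theta\mapsto W\theta$ is injective. Every cover contains $\operatorname{supp}\theta^*$, which is itself a cover, so $D(W,\theta^*)=0$. For the Haldane rule, $r_n\to0$ almost surely. Pinsker's inequality and injectivity give condition 1.

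Assume condition 1. The nonempty sets $C_n$ depend only on the data, so $\theta\mapsto W\theta$ must be injective. Also $r_n\to0$ almost surely, by continuity of $h$.

If some category $x$ violates condition 2, then $\mathcal X\setminus\{x\}$ is a cover. All minimum covers are then proper subsets of $\mathcal X$. For interior $\theta^*$, injectivity and compactness give $D(W,\theta^*)>0$. This contradicts Theorem 4(b). ∎

### Proof of Theorem 5

Write $L=L_{d_N}$. Since $W$ is positive, $h$ is finite and uniformly continuous. Almost surely, $-N^{-1}\log L\to h$ uniformly on $\Theta$. We work on such a sample path.

*Part (a).* Choose an injection $\varphi:\mathcal X\setminus\{x\}\to\{1,\dots,K\}$ uniformly at random. Let $\rho$ send $\varphi(y)$ to $y$ and all remaining points to $x$. For $c<\ell_K(d_N)$, averaging the accepted bets over $\rho$ gives a book. Avoiding sure loss therefore implies

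$$0\le\ell_K(d_N)\le\sup_p\frac{\mathbb E[L(\theta)(1-\theta_x)]}{\mathbb EL(\theta)},\qquad\theta=\rho p.\tag{7}$$

Fix $\delta>0$ and consider the random set $T=\{x\}\cup\{y:\theta_y>\delta\}$. At most $1/\delta$ entries of $p$ exceed $\delta$, so for every $F\ni x$,

$$\Pr(T=F)\le(\delta K)^{-(|F|-1)}.$$

In particular, $\Pr(T=\{x\})\to1$ uniformly in $p$.

On $\{T=F\}$, the point $\theta$ is within $\ell^1$ distance $2k\delta$ of $\Theta_F$. Let $\omega$ be the modulus of continuity of $h$ at this distance. Then $h(\theta)\ge h_F-\omega$ on $\{T=F\}$. On $\{T=\{x\}\}$, we have $h(\theta)\le h(e^x)+\omega$ and $1-\theta_x\le k\delta$. For large $K$, the right side of (7) is therefore at most

$$k\delta+2\sum_{F\ni x,\ |F|\ge2}(\delta K)^{-(|F|-1)}\exp\{N(h(e^x)-h_F+2\omega+o(1))\}.$$

Now $h(e^x)-h_F\le(|F|-1)\gamma_x$ and $\tau\gamma_x<1$. So the sum tends to zero whenever $\delta$ is small enough. Letting $\delta\to0$ proves (a).

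*Part (b).* Under any surjection $\rho$, the induced prior on $\Theta(\mathcal X)$ is Dirichlet with parameters $t_y=|\rho^{-1}y|/K\ge1/K$. Let $F$ attain the maximum that defines $\gamma_x$. Choose $\omega>0$ such that

$$\tau\bigl(h(e^x)-h_F-2\omega\bigr)>|F|-1.$$

Choose $0<\delta\le\frac12$ such that $h\ge h(e^x)-\omega$ on $U=\{\theta_x>1-\delta\}$. By Markov's inequality, $U$ has prior mass at most $2t_x$.

We claim that $V=\{h<h_F+\omega\}$ has prior mass at least $b\,t^F$, with $b>0$ independent of $t$. The set $V$ is open in $\Theta$ and contains a point $v$ whose support is exactly $F$. Represent $\theta$ by normalizing independent variables $Y_y\sim\mathrm{Gamma}(t_y,1)$. For a small fixed $\zeta>0$, we have $\theta\in V$ whenever

$$v_y-\zeta<Y_y<v_y\quad(y\in F),\qquad Y_y<\zeta\quad(y\notin F).$$

The density of $Y_y$ is at least $t_y/e$ on $(0,1)$. Also $\Pr(Y_y<\zeta)\ge1-e^{-\zeta}$, because $t_y\le1$. The claim follows by independence.

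The posterior odds of $U$ against $V$ are thus at most

$$\frac2b\,K^{|F|-1}\exp\{-N(h(e^x)-h_F-2\omega-o(1))\}.$$

This tends to zero uniformly in $\rho$. Since $1-\theta_x\ge\delta$ outside $U$, we conclude that $\liminf\ell_K(d_N)\ge\delta$. ∎
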